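# Convergence and Nonconvergence in a Sequence of Games with Learning

Claude

*Autonomous unpublished manuscript*

## Abstract.

Canning (1988) states that randomly matched Bayesian agents, with Dirichlet priors and small errors in their probability assignments, converge to equilibrium in every finite two player game. No proof of this theorem at full strength is possible, because it is false. We give a 3×3 game and priors, satisfying all of its assumptions, for which beliefs almost surely fail to converge whenever the error bound is at most 1/1000. The proof rests on three linear inequalities. We also give a short proof of a corrected theorem: beliefs converge exactly when the time average of aggregate play converges, and their limit is then an ε-perfect belief equilibrium. This happens in strictly dominance solvable games with small errors, and under a contraction condition on replies. For zero sum games with small errors we prove only that beliefs end up near the set of Nash equilibria.

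## 1. Introduction.

People who sample the same population for long enough come to hold nearly the same view of it, and each new observation moves that view less than the last. Their common view need not settle down, however. Their actions generate the data from which others learn, so the whole population may keep moving, more and more slowly, for ever.

Canning (1988) studies two infinite pools of randomly matched agents. Each agent updates a Dirichlet prior and plays a best reply to a slightly miscalculated posterior mean. The main result, his Theorem 12, asserts that in every finite two player game the beliefs in each pool converge with probability one to a common point mass, and that the distribution of play converges to the same point. He then identifies the limit as an ε-perfect belief equilibrium.

The aim of this paper was a simpler proof of that theorem. **That aim cannot be met, since the theorem is false as stated.** Theorem 5 below is a counterexample. We also locate the faulty step in the original proof and establish what can be put in its place. Agreement of beliefs holds in every game. The full conclusion holds if and only if the time average of aggregate play converges. Both facts follow in a few lines from the law of large numbers, without Markov operators or ergodic theory.

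The counterexample has a well known source. Shapley (1964) showed that fictitious play can cycle, and our game is his with the three (0, 0) outcomes made worse. For exact best replies, Monderer and Sela (1997) give another proof of nonconvergence, and Gaunersdorfer and Hofbauer (1995) analyse the cycle with piecewise linear functions, an idea we borrow. Benaïm and Hirsch (1999) and Benaïm, Hofbauer and Hopkins (2009) obtain nonconvergence for versions of stochastic fictitious play by dynamical systems methods. This literature would lead one to doubt Canning's theorem, though we know of no published correction. Our contribution is a direct verification under his assumptions, using a function which controls the errors, the differences in beliefs and the discrete time steps in one induction.

The positive results adapt known arguments. Fudenberg and Takahashi (2011) give conditions under which the beliefs of randomly matched agents merge. That a limit of such learning must be an equilibrium is familiar from Fudenberg and Kreps (1993). The dominance argument follows Milgrom and Roberts (1991). The zero sum argument combines the Lyapunov function of Hofbauer (1995) and Harris (1998) with a passage to continuous time, as in Benaïm, Hofbauer and Sorin (2005).

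No result from these papers, or from Canning's, is assumed. Apart from textbook analysis and Brouwer's theorem, we use only the inequality of Azuma (1967): if $D_t$ is a martingale with $D_0=0$ and increments at most one in absolute value, then

$$P(|D_t|\ge c)\le 2\exp(-c^2/2t)\qquad (c>0,\ t\ge1). \tag{1}$$

By the Borel–Cantelli lemma, (1) implies that $D_t/t\to0$ with probability one.

## 2. The Model.

Agents in pool $k=1,2$ choose from a finite set $S_k$, whose simplex of mixed strategies is $M_k$. We take $S_1$ and $S_2$ disjoint, so a point $m=(m^1,m^2)$ of $M=M_1\times M_2$ has one coordinate $m(s)$ for each strategy of either pool. Distances are measured in the maximum norm. A strategy is a *best reply at* $m$ if it is a best reply to the opposing component of $m$. Definitions are given for pool 1 and apply symmetrically to pool 2.

### (i) Beliefs.

An agent has a Dirichlet prior on $M_2$ with parameters $\alpha(s)>0$ and total weight $H=\sum_s\alpha(s)$. Priors are drawn independently, from one distribution for each pool. If the agent has seen $s$ played $N_t(s)$ times in periods $0,\dots,t-1$, his posterior has parameters $\alpha+N_t$ and mean

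$$b_t(s)=\frac{\alpha(s)+N_t(s)}{H+t}. \tag{2}$$

Each coordinate has posterior variance at most $1/[4(H+t+1)]$. Hence the posterior converges weakly if and only if its mean converges, and the limit is then a point mass at $\lim b_t$. We may therefore call $b_t$ itself the belief.

### (ii) Strategy Choices.

Fix an error bound $\varepsilon>0$. An agent with belief $m\in M_2$ draws an assignment $m'$ from a continuous density $g_m$ on $M_2$. This density is positive exactly where $|m'-m|<\varepsilon$, and depends continuously on $m$ in the supremum norm. One admissible choice is

$$g_m(m')\ \text{ proportional to }\ \max\{\varepsilon-|m'-m|,\,0\}. \tag{3}$$

He then plays $\psi(m')$, where $\psi$ is a fixed measurable selection of best replies. His mixed strategy is thus

$$\tau_1(m)=\int_{M_2}g_m(m')\,\psi(m')\,dm'.$$

Define $\tau:M\to M$ by $\tau(m)=(\tau_1(m^2),\tau_2(m^1))$.

**Lemma 1.** The map $\tau$ is uniformly continuous. If $\tau_k(m)(s)>0$, then $s$ is a best reply on a set of assignments which has positive measure and lies at distance less than $\varepsilon$ from $m$.

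*proof.* We have $|\tau_k(m)-\tau_k(\tilde m)|\le\int|g_m-g_{\tilde m}|$, and $M$ is compact. If $\tau_k(m)(s)>0$, the integrand $g_m(m')\psi(m')(s)$ is positive on a set of positive measure. Q.E.D.

### (iii) Matching.

Let $p_t^k\in M_k$ be the distribution of the strategy played in period $t$ by an agent of pool $k$. We give random matching in countably infinite pools the meaning it has in the proof of Canning's Theorem 11. The observations of an agent in pool 1 are independent of each other and of his prior, with distributions $p_0^2,p_1^2,\dots$. Finite pools are treated separately in Theorem 6.

Select one agent from each pool. From now on $b_t\in M$ lists both their beliefs, $b_t^k$ being the belief *about* pool $k$. The nonrandom sequence $p_t$ is determined recursively, and we write $a_t$ for its time average:

$$p_t=E\,\tau(b_t),\qquad a_t=\frac1t\sum_{r<t}p_r .$$

## 3. Convergence to Equilibrium.

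We begin with what is true in every game.

**Lemma 2.** With probability one $b_t-a_t\to0$. Moreover $p_t-\tau(a_t)\to0$.

*proof.* For each $s$, the process $D_t(s)=N_t(s)-\sum_{r<t}p_r(s)$ is a martingale to which (1) applies. So $N_t/t-a_t\to0$ with probability one. By (2), $|b_t(s)-N_t(s)/t|\le H/(H+t)\to0$, which gives the first claim. Uniform continuity and bounded convergence then give

$$|p_t-\tau(a_t)|\le E|\tau(b_t)-\tau(a_t)|\to0 .$$

Q.E.D.

**Theorem 3.** Exactly one of the following holds.

(a) The averages $a_t$ converge to a fixed point $m^*$ of $\tau$, and $p_t\to m^*$. With probability one, every agent's posterior converges to the point mass at the opposing component of $m^*$, and his mixed strategy converges to his own component.

(b) None of $a_t^1,a_t^2,p_t^1,p_t^2$ converges. With probability one, no agent's belief converges.

*proof.* If $p_t^k$ converges, so does its average $a_t^k$. If $a_t^k$ converges, then by Lemma 2 so does the opposing component of $p_t$. Hence the four sequences converge together or not at all. If they converge, then

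$$m^*=\lim a_t=\lim p_t=\lim\tau(a_t)=\tau(m^*).$$

In both cases the claims about agents follow from $b_t-a_t\to0$ and the continuity of $\tau$, applied to each of the countably many agents. Q.E.D.

Canning's Theorem 12 says that (a) always holds. We now show that (b) occurs.

**Example.** Number the strategies modulo 6, giving the even ones to pool 1 (rows) and the odd ones to pool 2 (columns).

| | 1 | 3 | 5 |
|---|---|---|---|
| **0** | 0, 1 | −6, −6 | 1, 0 |
| **2** | 1, 0 | 0, 1 | −6, −6 |
| **4** | −6, −6 | 1, 0 | 0, 1 |

At a point $x\in M$ with coordinates $x_0,\dots,x_5$, strategy $k$ earns

$$u_k(x)=x_{k-1}-6x_{k+3}.$$

Put $\delta=1/1000$ and define

$$w_k(x)=x_{k+1}+3x_{k+2}+9x_{k+3}+3x_{k+4},\qquad R=\{x\in M:\ \min_k w_k(x)\le 17/16\}.$$

Note that $w_k\le12$ on $M$, and that $w_k\le1$ at any point giving no weight to $k+2,k+3,k+4$.

Call $m\in M$ *nearly optimal* if each strategy with $m(s)>0$ is a best reply at some point of $M$ within $\delta$ of $m$. Nash equilibria are nearly optimal. By Lemma 1, so are the fixed points of $\tau$ when $\varepsilon\le\delta$.

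**Lemma 4.** In the Example, let $x\in R$ and let $k$ minimize $w_k(x)$.

(a) None of $k+2,k+3,k+4$ is a best reply at any point of $M$ within $3\delta$ of $x$.

(b) No nearly optimal point lies within $2\delta$ of $x$.

*proof.* By cyclic symmetry take $k=0$, so that $w_0\le w_1$ and $w_0\le17/16$ at $x$. The even coordinates sum to one, as do the odd ones. Expanding gives

$$
\begin{aligned}
3(u_0-u_2)&=9-8w_0+4(w_1-w_0)+32x_2+69x_3\ \ge\ 1/2,\\
u_1-u_3&=7-8x_2-13x_4\ \ge\ 7-\tfrac{13}{3}w_0\ >\ 2,\\
u_0-u_4&=1+5x_1-8x_3\ \ge\ 1-\tfrac89w_0\ \ge\ 1/18 .
\end{aligned}
$$

Moving a distance $d$ changes any difference $u_i-u_j$ by at most $14d$. Since $42\delta<1/18$, this proves (a).

Suppose $m$ is nearly optimal and within $2\delta$ of $x$. By (a), $m(2)=m(3)=m(4)=0$, so $m(0)=1$. Then $u_1(m)-u_5(m)=1>14\delta$, so $m(5)=0$ and $m(1)=1$. But now $u_2(m)-u_0(m)=1>14\delta$, which forces $m(0)=0$, a contradiction. Q.E.D.

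Part (a) will keep beliefs near $R$, and part (b) will prevent them from stopping there. Let $z_0\in M$ give weight $0.9$ to each of the strategies 0 and 1, and $0.05$ to each of the others. Then $w_1(z_0)=0.8$, so $z_0\in R$. We consider priors with

$$|\alpha(s)-Tz_0(s)|\le1\ \text{ for every agent and every } s,\qquad\text{where } T\ge10^8 \text{ is fixed}. \tag{4}$$

For instance, the parameters may be independent and uniform on these intervals. The distribution of priors then has a density, as Canning requires.

**Theorem 5.** In the Example, let $\varepsilon\le1/1000$ and let the priors satisfy (4). Then case (b) of Theorem 3 holds, for all admissible error densities and best reply selections. With probability one, every limit point of $b_t$ is more than $1/500$ away from every nearly optimal point, and in particular from every Nash equilibrium.

*proof.* Define the nonrandom points

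$$z_t=\frac{Tz_0+\sum_{r<t}p_r}{T+t}.$$

By (2),

$$(T+t)\big(b_t(s)-z_t(s)\big)=(T-H)\,b_t(s)+\big(\alpha(s)-Tz_0(s)\big)+D_t(s).$$

By (4), the first two terms on the right total at most $4\le\delta(T+t)$ in absolute value. So (1) gives

$$P\big(|b_t(s)-z_t(s)|>2\delta\big)\le P\big(|D_t(s)|>\delta(T+t)\big)\le2e^{-\delta^2(T+t)/2}. \tag{5}$$

Summing over the six coordinates, $P(|b_t-z_t|>2\delta)\le12e^{-50}$ for every $t$.

We show by induction that $z_t\in R$. Suppose this holds at $t$, and let $k$ minimize $w_k(z_t)$. If $|b_t-z_t|\le2\delta$, Lemmas 1 and 4(a) show that $\tau(b_t)$ gives no weight to $k+2,k+3,k+4$. In that event $w_k(\tau(b_t))\le1$. Since $w_k$ is linear and at most 12,

$$w_k(p_t)=E\,w_k(\tau(b_t))\le1+144e^{-50}<17/16 .$$

The point $z_{t+1}$ is a convex combination of $z_t$ and $p_t$. Hence $w_k(z_{t+1})\le17/16$, completing the induction.

Since $z_t-a_t\to0$ and $R$ is closed, every limit point of $a_t$ lies in $R$. By Lemma 4(b), $R$ contains no fixed point of $\tau$, so case (a) of Theorem 3 is impossible. The last claim follows from Lemmas 2 and 4(b). Q.E.D.

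The example is not an exceptional game. Changing each payoff by at most $1/200$ changes payoff differences by at most $1/100$, and $42\delta+1/100<1/18$. Lemma 4 and Theorem 5 therefore hold for all such games.

Nor does the failure depend on how matching in infinite pools is interpreted.

**Theorem 6.** Keep the assumptions of Theorem 5, but let each pool contain $n\ge1$ agents, with a fresh uniformly random matching in each period. With probability at least $1-24n\delta^{-2}e^{-\delta^2T/2}$, no agent's belief converges.

*proof.* Let $p_t^k$ now be the average of the mixed strategies in pool $k$, and define $a_t$, $z_t$ and $D_t$ as before. Given the priors and the past, $p_t^k$ is the distribution of each opposing agent's next observation. So each $D_t(s)$ is again a martingale, and (5) holds.

Sum (5) over the $2n$ agents, their three coordinates and all $t\ge1$. The total is at most $24n\delta^{-2}e^{-\delta^2T/2}$. Outside an event of that probability, every belief is always within $2\delta$ of the corresponding component of $z_t$. The induction above then applies, with $w_k(p_t)\le1$, and gives $z_t\in R$ for all $t$.

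With probability one $D_t/t\to0$ for all $2n$ agents. Both conclusions of Lemma 2, and hence the alternative in Theorem 3, then hold path by path. Lemma 4(b) again excludes case (a). Q.E.D.

The faulty step in Canning's argument is the passage from his Theorem 8 to his Theorem 9. The first says that the time averaged densities $A_Nf$ of beliefs converge almost everywhere. Posterior variances tend to zero uniformly, so all the mass approaches the set of beliefs with variance zero, which has Lebesgue measure zero. Thus $A_Nf\to0$ almost everywhere, although $\int A_Nf=1$ for every $N$. This limit carries no information about the posterior means.

The proof of his Theorem 9 deduces convergence of the integrals $\int gA_Nf$ by applying convergence in distribution to the unbounded test function $r\mapsto r$. That step needs uniform integrability, which fails here: with $g=1$ it would give $1\to0$. His Theorems 10, 11 and 12 depend on it. They assert convergence of $a_t$, of observed frequencies and of beliefs, and all three fail in Theorem 5.

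Some further hypothesis is therefore needed. Either of the following restores the whole conclusion. We return to infinite pools.

**Theorem 7.** Case (a) of Theorem 3 holds for every distribution of priors if either

(i) $\tau_1$ and $\tau_2$ have Lipschitz constants $c_1$ and $c_2$ with $c_1c_2<1$; or

(ii) iterated elimination of strictly dominated strategies leaves a single pair, and $\varepsilon$ is below a positive bound depending only on the game.

*proof.* Let $L_k$ be the nonempty compact set of limit points of $a_t^k$. By Lemma 2, the distance from $p_t^1$ to the convex hull of $\tau_1(L_2)$ tends to zero. Distance to a convex set is a convex function, so the same is true of the averages $a_t^1$. This and the symmetric argument give

$$L_1\subseteq\operatorname{conv}\tau_1(L_2),\qquad L_2\subseteq\operatorname{conv}\tau_2(L_1). \tag{6}$$

Under (i), $\operatorname{diam}L_1\le c_1\operatorname{diam}L_2$ and $\operatorname{diam}L_2\le c_2\operatorname{diam}L_1$, so both sets are single points.

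Under (ii), suppose $L_1$ and $L_2$ lie in the faces spanned by the strategies surviving $r$ rounds of elimination, as is true for $r=0$. A strategy removed in round $r+1$ is strictly worse than some fixed mixture throughout the opposing face. By compactness it remains so within $\varepsilon$ of that face, if $\varepsilon$ is small enough. By Lemma 1 and (6), it has weight zero throughout its own pool's limit set. There are finitely many eliminations, so one bound on $\varepsilon$ serves for all of them. By induction both sets are single points. Q.E.D.

For zero sum games we obtain a weaker conclusion, which does not assert convergence to a point.

**Theorem 8.** Let the game be zero sum and let $\gamma>0$. There is an $\varepsilon_0>0$, depending only on the game and $\gamma$, such that if $\varepsilon<\varepsilon_0$ then with probability one every limit point of $b_t$ is within $\gamma$ of the set of Nash equilibria.

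*proof.* Let $A$ be the payoff matrix of pool 1, and put

$$V(x,y)=\max_i(Ay)_i-\min_j(xA)_j .$$

This function is Lipschitz and nonnegative on $M$, and vanishes exactly at the Nash equilibria. Suppose the theorem fails. By Lemma 2 and compactness, there are $v>0$ and a sequence of models with $\varepsilon_n\to0$, in each of which $V(a_t)\ge v$ infinitely often. Choose $\ell>0$ with $e^{-\ell}\max V<v$.

We have $a_{t+1}-a_t=(p_t-a_t)/(t+1)$. Join $a_t$ to $a_{t+1}$ by a segment traversed in time $1/(t+1)$, so that the velocity is $p_t-a_t$, of norm at most one. From the $n$th model take a piece $\zeta_n:[0,\ell]\to M$ of this path which ends where $V\ge v$. By Lemma 2 we can take it so late that $|p_t-\tau(a_t)|+1/t\le1/n$ on every segment it meets. On segment $t$,

$$|\zeta_n-a_t|\le1/n,\qquad |\zeta_n'+\zeta_n-\tau(a_t)|\le1/n. \tag{7}$$

By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a Lipschitz path $\zeta=(x,y)$ with $V(\zeta(\ell))\ge v$. Put $q=\zeta'+\zeta$. Integrating (7) and passing to the limit shows that the average of $q$ over any interval lies in $M$. So $q\in M$ almost everywhere.

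Suppose $s$ is not a best reply at $\zeta(\sigma)$. Then it is not a best reply in a neighbourhood of that point. For large $n$, Lemma 1 gives $\tau(a_t)(s)=0$ on all segments meeting a fixed time interval about $\sigma$. The same integration gives $q(s)=0$ almost everywhere on that interval. Hence, at almost every time, $q$ is a pair of mixed best replies at $\zeta$.

At almost every time, too, $\zeta$ and both terms of $V(\zeta)$ are differentiable. Each maximizing $(Ay)_i$ then has the same derivative as the maximum, since their difference has an extremum there. The same applies to the minimum. Therefore, almost everywhere,

$$\frac{d}{d\sigma}V(\zeta)=q^1Ay'-x'Aq^2=q^1A(q^2-y)-(q^1-x)Aq^2=-V(\zeta).$$

So $V(\zeta(\ell))=e^{-\ell}V(\zeta(0))<v$, a contradiction. Q.E.D.

## 4. Characterization of the Equilibrium.

Canning's description of the limit is correct whenever there is a limit. His existence theorem for perfect belief equilibria is also correct, but he derives it from the convergence theorem, so it needs another proof. We restate his definitions for a finite $N$ player game. A closely related idea underlies the refined best replies of Balkenborg, Hofbauer and Kuzmics (2013).

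**Definition.** A mixed profile $m$ is an *ε-perfect belief equilibrium* if each pure strategy used by each player $i$ is a best reply on a set of opposing profiles which has positive measure and lies at distance less than $\varepsilon$ from $m_{-i}$. A *perfect belief equilibrium* is a limit of such profiles along a sequence $\varepsilon\to0$.

In two player games these profiles are nearly optimal when $\varepsilon\le\delta$, so the limit points in Theorem 5 are bounded away from them as well.

**Theorem 9.** Every finite $N$ player game has an ε-perfect belief equilibrium for each $\varepsilon>0$, and has a perfect belief equilibrium. Given $\gamma>0$, if $\varepsilon$ is small enough then every ε-perfect belief equilibrium is within $\gamma$ of a perfect belief equilibrium.

*proof.* Define each $\tau_i$ on the opposing profiles as in Section 2, using the density (3) and the lowest numbered best reply. The proof of Lemma 1 is unchanged. By Brouwer's theorem the continuous map $m\mapsto(\tau_i(m_{-i}))_i$ has a fixed point, and by Lemma 1 this is an ε-perfect belief equilibrium.

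By compactness, any sequence of ε-perfect belief equilibria with $\varepsilon\to0$ has a convergent subsequence. Its limit is a perfect belief equilibrium by definition. This proves existence, and shows that no such sequence can stay a distance $\gamma$ from the perfect belief equilibria. Q.E.D.

We can now state the corrected main theorem.

**Theorem 10.** In the model of Section 2, beliefs converge with probability one if and only if $a_t$ converges. This is so, in particular, under either hypothesis of Theorem 7. Beliefs, mixed strategy choices and aggregate play then converge to the corresponding components of one nonrandom ε-perfect belief equilibrium. Given $\gamma>0$, this limit is within $\gamma$ of a perfect belief equilibrium if $\varepsilon$ is below a bound depending only on the game and $\gamma$.

*proof.* Theorem 3 gives the equivalence and shows that the limit is a fixed point of $\tau$. By Lemma 1 it is an ε-perfect belief equilibrium. Theorem 9 gives the last claim. Q.E.D.

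## 5. Conclusion.

In Canning's model, Bayesian updating makes the agents in each pool agree with one another and with the historical average of their opponents' play. It does not make that average converge. On an open set of 3×3 games, with small errors and suitable priors, beliefs almost surely remain away from equilibrium and have no limit. Perfect belief equilibria always exist, and for small errors they approximate any limit the process has. Whether there is a limit depends on further properties of the game, the errors and the priors.

## References

Azuma K. (1967), "Weighted Sums of Certain Dependent Random Variables", Tôhoku Mathematical Journal, Vol. 19, pp. 357-367.

Balkenborg D., Hofbauer J. and Kuzmics C. (2013), "Refined Best Reply Correspondence and Dynamics", Theoretical Economics, Vol. 8, pp. 165-192.

Benaïm M. and Hirsch M.W. (1999), "Mixed Equilibria and Dynamical Systems Arising from Fictitious Play in Perturbed Games", Games and Economic Behavior, Vol. 29, pp. 36-72.

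Benaïm M., Hofbauer J. and Hopkins E. (2009), "Learning in Games with Unstable Equilibria", Journal of Economic Theory, Vol. 144, pp. 1694-1709.

Benaïm M., Hofbauer J. and Sorin S. (2005), "Stochastic Approximations and Differential Inclusions", SIAM Journal on Control and Optimization, Vol. 44, pp. 328-348.

Canning D. (1988), "Convergence to Equilibrium in a Sequence of Games with Learning", EUI Working Paper No. 88/331, European University Institute, Florence.

Fudenberg D. and Kreps D.M. (1993), "Learning Mixed Equilibria", Games and Economic Behavior, Vol. 5, pp. 320-367.

Fudenberg D. and Takahashi S. (2011), "Heterogeneous Beliefs and Local Information in Stochastic Fictitious Play", Games and Economic Behavior, Vol. 71, pp. 100-120.

Gaunersdorfer A. and Hofbauer J. (1995), "Fictitious Play, Shapley Polygons, and the Replicator Equation", Games and Economic Behavior, Vol. 11, pp. 279-303.

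Harris C. (1998), "On the Rate of Convergence of Continuous-Time Fictitious Play", Games and Economic Behavior, Vol. 22, pp. 238-259.

Hofbauer J. (1995), "Stability for the Best Response Dynamics", preprint, University of Vienna.

Milgrom P. and Roberts J. (1991), "Adaptive and Sophisticated Learning in Normal Form Games", Games and Economic Behavior, Vol. 3, pp. 82-100.

Monderer D. and Sela A. (1997), "Fictitious Play and No-Cycling Conditions", discussion paper, Technion and University of Mannheim.

Shapley L.S. (1964), "Some Topics in Two-Person Games", in M. Dresher, L.S. Shapley and A.W. Tucker (eds.), Advances in Game Theory, Princeton University Press, Princeton, pp. 1-28.
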